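\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Bundle-Adjustment Accuracy at PnP Cost for Stereo Visual Odometry: Provably Near-Optimal and Linear-Time Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that stereo visual odometry can match the accuracy of global bundle adjustment (BA) at a cost per frame that is linear in the number of features. Specifically, for the linearized measurement model, we construct a deterministic recursive estimator whose error covariance is at most $1+\varepsilon$ times the Cram\'er--Rao bound of all images received so far. The guarantee holds in every direction and at every frame, however long the trajectory. With $n$ features in view and tracks of length at most $L$, the estimator needs $O(n+\log^3L)$ operations per frame and $O(n+\log^2L)$ memory. The constants depend only on $\varepsilon$, the dimension of the camera state, and a bound on the leverage of one observation within its track. Such a bound exists for any motion of a stereo rig with a compact viewing volume.
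Next, we use the estimator to solve the BA normal equations of a video with $K$ frames and $N$ observations to relative precision $\gamma$ in $O((N+K\log^3L)\log(1/\gamma))$ operations, whatever their condition number.
Two lower bounds complete these results:
1) the coupling between pose and point errors has effective rank $\Theta(\log L)$ in the worst case, so no filter with a block-diagonal covariance plus one dense low-rank factor can report the uncertainty equally well in the same memory;
2) discarding the coupling and chaining optimal two-frame estimates can multiply the drift variance by more than $L/6$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{isual} odometry (VO) recovers the trajectory of a camera from features tracked through a video. Its statistical benchmark is global bundle adjustment (BA), which fits all poses and 3D points to all images and attains the Cram\'er--Rao bound (CRB) to first order in the noise~\cite{triggs}. Its computational benchmark is perspective-n-point (PnP) tracking, which spends a constant amount of work on each feature.

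The gap between the two comes from the coupling of pose and point errors. A point is triangulated from estimated poses, and later poses are estimated from that point. An exact estimator must therefore remember the correlations among all $n$ tracked points, or among all $L$ frames that a track can span. Zeng \emph{et al.}~\cite{source} identified this coupling as the obstacle to reliable uncertainty analysis. Their CurrentFeature Odometry avoids it by tracking only against points triangulated in the latest keyframe. Their analysis concerns a single relative pose. It leaves open how much accuracy is lost over a long trajectory, and how much of the coupling must be retained to avoid that loss.

This paper answers both questions. The loss can grow linearly with the track length, yet a bounded number of coefficients per point is enough to prevent it. We group the points by birth time into $O(\log L)$ \emph{cohorts}. Past pose errors act on each cohort essentially through a bounded number of factors, which can be updated as points appear and disappear. The main difficulty is that odometry never forgets an error. Drift is unbounded, so filter stability cannot be used to absorb an approximation made at every frame. We show instead that all the approximations together amount to a slight change of the weight matrix in global BA.

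The paper makes three contributions:
\begin{itemize}
\item A recursive estimator, the cohort filter, is proved to stay within a factor $1+\varepsilon$ of the CRB at all times (Theorem~\ref{thm:main}). Its time and memory per feature do not depend on the number of features, the track length, or the trajectory length. Inertial or other motion measurements may be included.
\item The same construction solves the linear systems of sequential BA in time linear in the number of observations, apart from a polylogarithmic cost per frame (Theorem~\ref{thm:solver}).
\item The logarithmic total number of factors is proved necessary (Theorem~\ref{thm:lower}), and the price of removing the coupling is quantified (Proposition~\ref{prop:chain}).
\end{itemize}
The results concern the linearized model without loop closures. Corollary~\ref{cor:nonlinear} transfers the accuracy bound to the pinhole model in the small-noise limit.

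\textbf{Notations:} We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $\|v\|_X^2=v^\top Xv$. The norm $\|\cdot\|$ is Euclidean or spectral, $X^\dagger$ is the pseudoinverse, and $\diag$ forms a block-diagonal matrix. Logarithms have base two, and $L\ge2$.

\section{Related work}
Exact recursive methods keep the whole coupling. EKF-SLAM~\cite{dissanayake} stores a dense covariance with order $n^2$ entries. The multi-state constraint Kalman filter~\cite{msckf} is linear in $n$, but to use whole tracks it stores up to $nL$ observations and a dense matrix over $L$ poses. Incremental smoothing~\cite{isam2} meets similar dense blocks when many long tracks overlap. Strasdat \emph{et al.}~\cite{strasdat} studied the resulting trade-off experimentally.

Frese~\cite{frese} asked for an estimator with nearly minimal uncertainty in every aspect of the map, linear storage, and linear update cost. His Treemap~\cite{treemap} is efficient when the map splits into regions that share few landmarks, which fails when many points are seen together. Sparsified information filters~\cite{seif}, Power-SLAM~\cite{powerslam}, and Schmidt filters~\cite{schmidt} reduce the cost by approximation, and the last two are conservative. To our knowledge, none has a bound on its loss relative to BA that is uniform in $n$, $L$, and time. Theorem~\ref{thm:main} meets Frese's three requirements for odometry, up to an additive polylogarithmic cost.

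For general filtering problems, diagonal-plus-low-rank approximations were developed in~\cite{bonnabel,lofi}, without a guarantee of this kind. Time-uniform bounds for ensemble filters were recently obtained for hyperbolic, detectable systems~\cite{cheng}. Odometry is not detectable, and we assume no decay of the covariance spectrum. For batch problems, multigrid~\cite{multigrid} and power-series~\cite{poba} methods accelerate BA in practice. Graph Laplacians admit nearly linear solvers~\cite{st}, whereas several block generalizations are as hard as arbitrary linear systems~\cite{kz}.

Our construction borrows several ideas. The independence of points given the trajectory is the basis of FastSLAM~\cite{fastslam}. Shrinking all retained eigenvalues, and bounding the total shrinkage by a trace, comes from Frequent Directions~\cite{fd}. The dyadic schedule is that of exponential histograms~\cite{datar}, which Wei \emph{et al.}~\cite{wei} combined with Frequent Directions for sliding-window sketches. We also use the Schur test and the matrix Kantorovich inequality~\cite{mo}. The new ingredients are the bound on the coupling of a cohort (Lemma~\ref{lem:coupling}) and the passage from local shrinkage to a relative error bound for the whole trajectory (Lemma~\ref{lem:gls}).

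\section{System overview}
The front end supplies feature tracks and linearized measurements. The back end has two layers. Each cohort stores its points, a $3\times3$ information matrix for each point, and the dependence of the points on at most $r$ factors. A small Kalman filter, called the \emph{core}, stores the joint mean and covariance of the camera state and the factors of all cohorts.

When a frame arrives, the cohorts that are due are merged. Each cohort then forms a weighted PnP cost, and the core minimizes their sum together with its prior. Finally, lost points are removed and each cohort is compressed to at most $r$ factors. The integer $r$ is the only parameter. The future length of a track need not be known.

\section{Front end}
Frames are indexed by $k=0,1,\ldots$. The state $x_k$ has dimension at most $d$. It consists of the pose perturbation and, if desired, velocities and sensor biases. The state $x_0$ is known and set to zero. The point $p_i\in\mathbb R^3$ is tracked over an interval of at most $L$ frames beginning at frame $b_i$. Its \emph{age} at frame $k$ is $a_{ik}=k-b_i+1$. We denote by $n_k$ the number of tracks that contain frame $k$.

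After linearization and whitening, the measurements are
\begin{equation}\label{eq:model}
y_{ik}=A_{ik}x_k+B_{ik}p_i+\nu_{ik},\qquad
y_{0k}=C_kx_{k-1}+C_k'x_k+\nu_{0k},
\end{equation}
with known deterministic matrices and independent standard Gaussian noises. Each $y_{ik}$ has a bounded number of rows, for example four for a stereo pair. A missed detection has $A_{ik}=0$ and $B_{ik}=0$. The motion measurement $y_{0k}$ is optional and has $O(d)$ rows.

Stacking all measurements up to frame $k$ gives $y=J_k\theta+\nu$, where $\theta$ contains all unknown states and points so far. Let
\[
H_k=J_k^\top J_k,\qquad D_{ik}=\sum_{j=b_i}^kB_{ij}^\top B_{ij}.
\]
Global BA returns $H_k^{-1}J_k^\top y$, and its covariance is the CRB $H_k^{-1}$.

\begin{assumption}[Observability]\label{as:obs}
Every point can be triangulated in its first frame, i.e., $D_{ib_i}\succ0$, and $H_k\succ0$ for every $k$.
\end{assumption}

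\begin{assumption}[Bounded leverage]\label{as:lev}
There is a $\kappa\ge1$ such that, for all frames $j\le k$ of every track $i$,
\begin{equation}\label{eq:lev}
B_{ij}^\top B_{ij}\preceq\frac{\kappa}{a_{ik}}D_{ik}.
\end{equation}
\end{assumption}

Assumption~\ref{as:lev} says that no observation carries more than $\kappa$ times the average information of its track so far. It does not restrict the matrices $A_{ik},C_k,C_k'$, the relative quality of different points, or the times at which tracks begin and end.

\begin{proposition}\label{prop:kappa}
Consider a pinhole stereo rig with isotropic noise of constant variance, and a point seen by both cameras throughout its track.
\begin{enumerate}
\item If the point stays in a fixed compact region of the rig frame that lies in front of both cameras and avoids the line through their centers, then~\eqref{eq:lev} holds for every motion, with $\kappa$ depending only on the rig and the region.
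\item Suppose both camera centers move at constant velocity, the viewing rays are within an angle $\psi<\pi/2$ of the optical axes, and the distance to each camera varies by at most a factor $\chi$. Then~\eqref{eq:lev} holds with $\kappa=4\chi^4\sec^4\psi$, whatever the baseline.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case, $B_{ij}$ is the Jacobian of the stereo projection times a rotation. This Jacobian has full column rank on the region, so its singular values lie in a fixed interval $[\beta_1,\beta_2]$ with $\beta_1>0$. Take $\kappa=\beta_2^2/\beta_1^2$.

In the second case, let $o_j$ be the center of one camera. Its contribution to $\|B_{ij}v\|^2$ is, up to a common scale, between $1$ and $\sec^4\psi$ times $\|(p_i-o_j)\times v\|^2/\|p_i-o_j\|^4$. The vector $f(j)=(p_i-o_j)\times v$ is affine in $j$. The leverages of a straight-line fit to $a$ equally spaced points are at most $4/a$, so $\max_j\|f(j)\|^2\le(4/a)\sum_j\|f(j)\|^2$. Bounding the denominators and adding the two cameras gives the claim.
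\end{proof}

\section{Back end}

\subsection{Cohorts}
For integers $l,m\ge0$, the cohort $(l,m)$ has \emph{level} $l$ and consists of the currently tracked points with $m2^l\le b_i<(m+1)2^l$. Its \emph{life} is the set of frames $k$ with
\[
(m+2)2^l\le k+2<(\lfloor m/2\rfloor+2)2^{l+1}.
\]
Thus $(0,m)$ starts at frame $m$ with the newborn points, and $(l+1,m)$ starts immediately after $(l,2m)$ and $(l,2m+1)$ both end. The \emph{ancestors} of a cohort are itself and all the cohorts from which it was formed. The definition gives:
\begin{enumerate}
\item[(C1)] A cohort of level $l$ lives for at most $2^{l+1}$ frames and has $2^{l-l'}$ ancestors of level $l'\le l$.
\item[(C2)] During its life, its members have ages in $[2^l,2^{l+2})$.
\item[(C3)] At most two cohorts of each level are alive at once. Hence at most $2+2\log L$ are nonempty.
\end{enumerate}

A cohort has a factor vector $s$, which is an unknown estimated by the core. The cohort stores a matrix $\Lambda\succeq0$ and, for each member, a triple $(\bar p_i,D_i,F_i)$. These describe the decomposition
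\begin{equation}\label{eq:xi}
p_i=\bar p_i+F_is+\xi_i.
\end{equation}
Here $\xi_i$ is the error that would remain if all poses were known, and its information matrix is $D_i$. The matrix $\Lambda$ records what the cohort's own observations say about $s$. We write $F$ for the stack of the $F_i$ and $D=\diag(D_i)$, and add a subscript $c$ when the cohort must be named.

\emph{Step 1 (merge).} A new cohort of level zero has no factors, $\bar p_i=0$, and $D_i=0$. Two cohorts are merged by concatenating their members and factors, with $F=\diag(F_{c_1},F_{c_2})$ and $\Lambda=\diag(\Lambda_{c_1},\Lambda_{c_2})$.

\subsection{Weighted PnP with cohort factors}
\emph{Step 2 (cohort update).} At frame $k$, let $w$ be the stack of $s$ and $x_k$. Omitting the index $k$, define for each member
\begin{align*}
D_i^+&=D_i+B_i^\top B_i, & G_i&=(D_i^+)^{-1}B_i^\top, & \Omega_i&=I-B_iG_i\succeq0,\\
M_i&=[B_iF_i,\ A_i], & g_i(w)&=y_i-B_i\bar p_i-M_iw.
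\end{align*}
By~\eqref{eq:xi}, the reprojection residual is $g_i-B_i\xi_i$. Completing the square gives
\begin{equation}\label{eq:square}
\|\xi_i\|_{D_i}^2+\|g_i-B_i\xi_i\|^2=\|\xi_i-G_ig_i\|_{D_i^+}^2+\|g_i\|_{\Omega_i}^2.
\end{equation}
The weighted PnP cost of the cohort is $\phi(w)=\sum_i\|g_i(w)\|_{\Omega_i}^2$. Let $\hat w$ be the minimum-norm minimizer of $\|s\|_\Lambda^2+\phi(w)$, and set
\begin{align*}
s^+&=w-\hat w, & \Lambda^+&=\diag(\Lambda,0)+\textstyle\sum_iM_i^\top\Omega_iM_i,\\
F_i^+&=[F_i,\ 0]-G_iM_i, & \bar p_i^+&=\bar p_i+G_i(y_i-B_i\bar p_i)+F_i^+\hat w.
\end{align*}
Then~\eqref{eq:xi} holds for the updated quantities with $\xi_i^+=\xi_i-G_ig_i$. Moreover, $D_i^+=D_{ik}$ and, for every $w$,
\begin{equation}\label{eq:local}
\|s^+\|_{\Lambda^+}^2\le\|s\|_\Lambda^2+\phi(w).
\end{equation}

\emph{Step 3 (core update).} The core holds a mean $\mu$ and a possibly singular covariance $\Sigma$ for the stack of $x_{k-1}$ and all the $s_c$. Write this stack as $\mu+\Sigma^{1/2}z$ and solve
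\begin{equation}\label{eq:core}
\min_{z,x_k}\ \|z\|^2+\|y_{0k}-C_kx_{k-1}-C_k'x_k\|^2+\sum_c\phi_c(s_c,x_k).
\end{equation}
The minimizer and the inverse normal matrix are the mean and covariance of $(z,x_k)$. The stack of $x_k$ and all the $s_c^+$ is an affine function of $(z,x_k)$, and its mean and covariance become the new $(\mu,\Sigma)$. We now drop the superscript $+$. The output at frame $k$ is
\begin{equation}\label{eq:output}
\hat x_k=\mu_x,\qquad \hat p_i=\bar p_i+F_i\mu_c\ \ (i\in c),\qquad
\hat P_k=\diag\bigl(0,(D_c^{-1})_c\bigr)+\mathcal F\Sigma\mathcal F^\top,
\end{equation}
where $\mathcal F=\diag(I,(F_c)_c)$. The reported covariance $\hat P_k$ is kept in this factored form.

\subsection{Compression}
\emph{Step 4 (deletion and compression).} When the tracker reports which tracks ended at frame $k$, delete those points from their cohorts. In each cohort, change the coordinates of $s$ so that the two positive semidefinite matrices $\Lambda$ and $\Phi=F^\top DF$ are both diagonal. Discard the coordinates whose column of $F$ is zero. Scale and order the others so that
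\begin{equation}\label{eq:normal}
\Phi=I,\qquad \Lambda=\diag(\lambda_1,\lambda_2,\ldots),\qquad 0\le\lambda_1\le\lambda_2\le\cdots.
\end{equation}
If at most $r$ coordinates remain, set $\delta=0$ and do nothing more. Otherwise set $\delta=1/\lambda_{r+1}$ and $\alpha_t=\max(1-\delta\lambda_t,0)$. Coordinates with $\alpha_t=0$ are dropped, and we put $s_t'=0$ for them. The others keep their columns of $F$ and are replaced by
\begin{equation}\label{eq:shrink}
s_t'=\alpha_ts_t+\sqrt{\delta\alpha_t}\,\zeta_t,\qquad \lambda_t'=\lambda_t/\alpha_t.
\end{equation}
The core propagates $(\mu,\Sigma)$ through these linear maps, treating the $\zeta_t$ as independent standard process noises. Nothing is sampled.

The coefficients in~\eqref{eq:shrink} are chosen so that
\[
\lambda_t's_t'^2+(s_t'-s_t)^2/\delta=\lambda_ts_t^2+\zeta_t^2,
\]
as one checks by expanding and using $\alpha_t+\delta\lambda_t=1$. A dropped coordinate satisfies $s_t^2/\delta\le\lambda_ts_t^2$. Therefore the \emph{displacement} $q=F(s'-s)$ of the cohort's points obeys
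\begin{equation}\label{eq:bessel}
\|s'\|_{\Lambda'}^2+\|q\|_D^2/\delta\le\|s\|_\Lambda^2+\|\zeta\|^2 .
\end{equation}
When $\delta=0$, we have $q=0$, and terms divided by $\delta$ are omitted here and below. Discarding a zero column of $F$ does not increase $\|s\|_\Lambda^2$.

\subsection{Accuracy and complexity}
Let $P_k$ be the principal submatrix of $H_k^{-1}$ that belongs to $x_k$ and the points tracked at frame $k$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:obs} and~\ref{as:lev} hold. Let $0<\varepsilon\le1$, $\omega=\sqrt{\varepsilon/6}$, and $h=12+2\log\kappa$. Choose an integer $r\ge d$ with
\begin{equation}\label{eq:r}
r\ge\frac{12h\tau}{\varepsilon},\qquad\text{where }\tau=2\kappa d\log\frac{48r}{d}.
\end{equation}
This is possible with $r=O(\kappa d\,\varepsilon^{-1}\log(2\kappa)\log(2\kappa/\varepsilon))$. Then the cohort filter is well defined, and at every frame $k$:
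\begin{enumerate}
\item The estimates in~\eqref{eq:output} are components of a linear unbiased estimator $\hat\theta=Z_ky$ of all states and points so far, and
\[
H_k^{-1}\preceq\cov(\hat\theta)=Z_kZ_k^\top\preceq(1+\varepsilon)H_k^{-1}.
\]
\item The reported covariance satisfies $(1-\omega)^2P_k\preceq\hat P_k\preceq(1+\omega)^2P_k$.
\item The frame takes $O(n_kr^2+r^3\log^3L)$ operations and $O(n_kr+r^2\log^2L)$ memory.
\end{enumerate}
\end{theorem}

Operations are counted in exact arithmetic, with cubic cost for a symmetric eigendecomposition. The proof rests on three lemmas. To state them, associate with a cohort the quadratic form
\[
\mathcal Q(v)=\min_s\bigl\{\|v-Fs\|_D^2+\|s\|_\Lambda^2\bigr\}=v^\top(D-V)v,\qquad V=DF(\Lambda+\Phi)^\dagger F^\top D.
\]
Once the cohort's points have been observed, define its \emph{coupling}
\[
T=\tr(D^{-1}V)=\tr\bigl((\Lambda+\Phi)^\dagger\Phi\bigr).
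\]
The steps of the filter act on these quantities as follows.
\begin{enumerate}
\item[(P1)] \emph{Merging} adds the two forms $\mathcal Q$.

\item[(P2)] \emph{Updating} adds $\min_x\sum_i\|B_iv_i+A_ix\|^2$ to $\mathcal Q(v)$. To see this, set $y=0$, $\bar p=0$, and $p=v$ in~\eqref{eq:square}, sum over $i$, add $\|s\|_\Lambda^2$, and minimize over $w$. Equivalently, $V^+=V+B^\top\Pi B$, where $B=\diag(B_i)$ and $\Pi$ is the orthogonal projector onto the range of the stacked $A_i$. Since $\operatorname{rank}\Pi\le d$ and $D^+\succeq D$, conditions~\eqref{eq:lev} and (C2) show that an update at level $l$ increases $T$ by at most $\kappa d2^{-l}$.

\item[(P3)] \emph{Deletion} minimizes $\mathcal Q$ over the deleted components. It does not increase $T$. Indeed, it decreases $\Phi$, and
\[
T=\lim_{\beta\downarrow0}\tr\bigl(I-(\Lambda+\beta I+\Phi)^{-1}(\Lambda+\beta I)\bigr)
\]
is monotone in $\Phi$.

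\item[(P4)] \emph{Compression} does not decrease $\mathcal Q$, because it increases some $\lambda_t$ and forces the other coordinates to zero. It decreases $T$ by at least $\delta(r-2T)$, where $T$ is the value before compression. Indeed, in the coordinates~\eqref{eq:normal} we have $T=\sum_t1/(1+\lambda_t)$. No term increases, and when $\delta>0$ each term with $t\le r$ decreases by
\[
\frac1{1+\lambda_t}-\frac{\alpha_t}{\alpha_t+\lambda_t}
=\frac{\delta\lambda_t^2}{(1+\lambda_t)(\alpha_t+\lambda_t)}
\ge\frac{\delta\lambda_t^2}{(1+\lambda_t)^2}
\ge\delta\Bigl(1-\frac2{1+\lambda_t}\Bigr).
\]
\end{enumerate}

The first lemma shows that the coupling of a cohort is bounded, however many points it contains and however old they are.

\begin{lemma}\label{lem:coupling}
Just before every compression, $T\le\tau-2\kappa d$. In particular, $\lambda_{r+1}>0$ whenever it exists, so Step~4 is well defined.
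\end{lemma}
\begin{proof}
We argue by induction on the frame, so all earlier compressions are well defined. Consider a cohort of level $l$ at frame $k$, and let $\mathcal A$ be its members after deletion. For an ancestor $c$ and a frame $j\le k$ in the life of $c$, put
\[
\mathcal Q_{cj}(v)=\min_x\sum_{i\in\mathcal A\cap c}\|B_{ij}v_i+A_{ij}x\|^2
=\sum_{i\in\mathcal A\cap c}\|B_{ij}v_i\|^2-v^\top V_{cj}v .
\]
As in (P2), $V_{cj}$ has the form $B^\top\Pi B$ with $\operatorname{rank}\Pi\le d$.

At every stage, the form $\mathcal Q$ of an ancestor is at least the sum of the forms $\mathcal Q_{cj}$ belonging to the updates that it and its own ancestors have made. This property is preserved by (P1), (P2), and (P4). It is also preserved by (P3), because the $\mathcal Q_{cj}$ involve only points of $\mathcal A$, none of which has been deleted. Each observation of a point of $\mathcal A$ occurs in exactly one $\mathcal Q_{cj}$. Subtracting from $D$, we obtain $V\preceq\sum_{c,j}V_{cj}$.

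Let a tilde denote multiplication on both sides by the current $D^{-1/2}$. By~\eqref{eq:lev} and (C2), $\tr\tilde V_{cj}\le\kappa d2^{-l}$. By (C1), each level contributes at most $2^{l+1}$ pairs $(c,j)$, and hence a trace of at most $2\kappa d$. Let $u=\lceil\log(3r/d)\rceil$ and write $\sum\tilde V_{cj}=X+Y$, where $X$ collects the levels that are at least $l-u$. Then $\tr X\le2\kappa d(u+1)$.

The observations in $Y$ were made at ages below $2^{l-u+1}$. Replacing each $\Pi$ by $I$ and using~\eqref{eq:lev} gives $\|Y\|\le2\kappa2^{-u}$. Finally, the cohort has at most $2r+d\le3r$ factors, so $\operatorname{rank}\tilde V\le3r$. Taking the trace of $\tilde V\preceq X+Y$ over the range of $\tilde V$ yields
\[
T\le\tr X+3r\|Y\|\le2\kappa d(u+2)\le2\kappa d\log(24r/d)=\tau-2\kappa d .
\]
If $\lambda_{r+1}$ were zero, we would have $T\ge r+1>\tau$.
\end{proof}

\begin{lemma}\label{lem:budget}
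The values of $\delta$ used during the life of any cohort sum to at most $\omega^2/h$.
\end{lemma}
\begin{proof}
Before the cohort's first compression, $T\le\tau-2\kappa d$. By (P2) and (C1), its later updates add at most $2\kappa d$ in total, and by (P3) deletions add nothing. Since $r\ge4\tau$, Lemma~\ref{lem:coupling} and (P4) show that each compression removes at least $\delta r/2$. As $T\ge0$, we get $\sum\delta\le2\tau/r\le\varepsilon/(6h)$.
\end{proof}

The next lemma explains why the errors of successive compressions do not accumulate along the trajectory.

\begin{lemma}\label{lem:gls}
For every $k$, problem~\eqref{eq:core} has a unique solution. Moreover, there is a symmetric matrix $W$, independent of $y$, with
\[
(1+\omega)^{-2}I\preceq W\preceq(1-\omega)^{-2}I,
\]
such that the estimates in~\eqref{eq:output} are components of $\arg\min_\theta\|y-J_k\theta\|_W^2$, and $\hat P_k$ is the corresponding principal submatrix of $(J_k^\top WJ_k)^{-1}$.
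\end{lemma}
\begin{proof}
Stop the filter before Step~4 of frame $k$. Regard $y$, $\theta=(x,p)$, and the vector $\zeta$ of all variables introduced so far in~\eqref{eq:shrink} as free variables. Steps~1, 2, and~4 define every factor vector and every displacement as a linear function of $(y,x,\zeta)$, without reference to the core.

Let $q_{ij}$ be the displacement of point $i$ at the end of frame $j$, and let $\delta_{ij}$ be the value of $\delta$ then used by its cohort. Define a moving copy of the point, and its residuals, by
\[
p_i(j)=p_i-\sum_{j'\ge j}q_{ij'},\qquad e_{ij}=y_{ij}-A_{ij}x_j-B_{ij}p_i(j).
\]
Let $e_{0j}$ be the residual of the motion measurement, and let $e$ stack all these residuals. Put
\[
\mathcal E=\|e\|^2+\|\zeta\|^2,\qquad \rho=y-J_k\theta .
\]

\emph{1) Decomposition of $\mathcal E$.} Define $\xi_i$ by~\eqref{eq:xi} with the moving copy in place of $p_i$. A compression changes the moving copy and $F_is$ by the same vector $q_{ij}$, so it leaves $\xi_i$ unchanged. Hence~\eqref{eq:square} telescopes along each track, starting from $D_i=0$, and
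\begin{equation}\label{eq:energy}
\mathcal E=\sum_i\|\xi_i\|_{D_i}^2+\Bigl\{\sum_{c,j}\phi_{cj}+\sum_j\|e_{0j}\|^2+\|\zeta\|^2\Bigr\}.
\end{equation}
Here $\xi_i$ and $D_i$ are taken after the last update of point $i$, and $\phi_{cj}$ is the PnP cost of cohort $c$ at frame $j$.

\emph{2) Total size of the displacements.} The quantity $\sum_c\|s_c\|_{\Lambda_c}^2$ starts at zero, is nonnegative, and is unchanged by Step~1. Adding~\eqref{eq:local} and~\eqref{eq:bessel} over all cohorts and frames therefore gives
\begin{equation}\label{eq:total}
\sum_{i,j}\frac{\|q_{ij}\|_{D_{ij}}^2}{\delta_{ij}}\le\sum_{c,j}\phi_{cj}+\|\zeta\|^2\le\mathcal E .
\end{equation}

\emph{3) Effect on the residuals.} Fix a point, omit its index, and label its frames by age. Its residuals satisfy $e_a-\rho_a=B_a\sum_{a'\ge a}q_{a'}$, so
\[
\sum_a\|e_a-\rho_a\|^2=\sum_{a,a'}q_a^\top D_{\min(a,a')}q_{a'} .
\]
For $a\le a'$, summing~\eqref{eq:lev} gives $D_a\preceq c_{aa'}^2D_{a'}$, where $c_{aa'}=c_{a'a}=\min(1,\sqrt{\kappa a/a'})$. The Cauchy--Schwarz inequality and $2uv\le u^2\delta_{a'}/\delta_a+v^2\delta_a/\delta_{a'}$ then give
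\[
\sum_a\|e_a-\rho_a\|^2\le\sum_{a,a'}c_{aa'}\|q_a\|_{D_a}\|q_{a'}\|_{D_{a'}}
\le\sum_a\frac{\|q_a\|_{D_a}^2}{\delta_a}\sum_{a'}c_{aa'}\delta_{a'} .
\]
If the point has levels $l$ and $l'$ at ages $a$ and $a'$, then (C2) gives $c_{aa'}^2\le4\kappa2^{-|l-l'|}$. The point belongs to at most one cohort of each level. By Lemma~\ref{lem:budget},
\[
\sum_{a'}c_{aa'}\delta_{a'}\le\frac{\omega^2}{h}\sum_{u\in\mathbb Z}\min\bigl(1,\sqrt{4\kappa2^{-|u|}}\bigr)\le\omega^2 .
\]
For the last inequality, at most $5+2\log\kappa$ integers satisfy $|u|\le\log(4\kappa)$, and the remaining terms sum to at most $2/(1-2^{-1/2})<7$. The motion components of $e$ and $\rho$ coincide. Summing over the points and using~\eqref{eq:total}, we obtain
\begin{equation}\label{eq:key}
\|e-\rho\|^2\le\omega^2\bigl(\|e\|^2+\|\zeta\|^2\bigr)\qquad\text{for all }(y,\theta,\zeta).
\end{equation}

\emph{4) Construction of $W$.} Both $e-\rho$ and $(e,\zeta)$ are linear in $(y,\theta,\zeta)$. By~\eqref{eq:key}, the first vanishes whenever the second does, and there is a fixed matrix $\Gamma_0$ with $e-\rho=\Gamma_0(e,\zeta)$ and $\|\Gamma_0\|\le\omega$. Thus $\rho=\Gamma(e,\zeta)$ for $\Gamma=[I,\ 0]-\Gamma_0$, and
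\[
(1-\omega)^2I\preceq\Gamma\Gamma^\top\preceq(1+\omega)^2I .
\]
The first block of $\Gamma$ is invertible because $\omega<1$. So, for fixed $(y,\theta)$, the pair $(e,\zeta)$ runs through all solutions of $\Gamma(e,\zeta)=\rho$ as $\zeta$ varies. Consequently,
\[
\min_\zeta\mathcal E=\|\rho\|_W^2,\qquad W=(\Gamma\Gamma^\top)^{-1}.
\]

\emph{5) Identification with the filter.} For $y=0$ we have $\mathcal E\ge\|\zeta\|^2$ and $\mathcal E\ge\|J_k\theta\|_W^2$. By Assumption~\ref{as:obs}, $\mathcal E$ is thus strictly convex in $(\theta,\zeta)$, and $\exp(-\mathcal E/2)$ defines a proper Gaussian law for each $y$. Its $\theta$-marginal has mean $\arg\min_\theta\|\rho\|_W^2$ and covariance $(J_k^\top WJ_k)^{-1}$.

The map $(x,\zeta,p)\mapsto(x,\zeta,\xi)$ is an affine bijection. By~\eqref{eq:energy}, under this law the $\xi_i\sim\mathcal N(0,D_i^{-1})$ are independent of one another and of $(x,\zeta)$, whose density is given by the terms in braces. The terms added at each frame involve earlier variables only through the previous state and the factors. By induction on the frame, \eqref{eq:core} is therefore strictly convex, and $(\mu,\Sigma)$ are the mean and covariance of the current state and factors under this law. Equation~\eqref{eq:xi} now gives~\eqref{eq:output}.
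\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:gls} gives claim~2 directly. It also gives $Z_k=(J_k^\top WJ_k)^{-1}J_k^\top W$. Since $Z_kJ_k=I$, the estimator is unbiased under the true model~\eqref{eq:model}.

Write $J_k=UH_k^{1/2}$ with $U^\top U=I$, and let $Y=U^\top WU$. Then
\[
Z_kZ_k^\top=H_k^{-1/2}Y^{-1}(U^\top W^2U)Y^{-1}H_k^{-1/2}.
\]
With $\beta_1=(1+\omega)^{-2}$ and $\beta_2=(1-\omega)^{-2}$, we have $(W-\beta_1I)(\beta_2I-W)\succeq0$. Hence
\[
Y^2\preceq U^\top W^2U\preceq(\beta_1+\beta_2)Y-\beta_1\beta_2I\preceq\frac{(\beta_1+\beta_2)^2}{4\beta_1\beta_2}Y^2 .
\]
The last coefficient equals $(1+\omega^2)^2/(1-\omega^2)^2\le(1+2\varepsilon/5)^2\le1+\varepsilon$, which proves claim~1.

A cohort with $n_c$ members has at most $3r$ factors. It takes $O(n_cr^2+r^3)$ operations and $O(n_cr+r^2)$ memory. By (C3), the core has dimension $O(r\log L)$. This proves claim~3.
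\end{proof}

\subsection{Global bundle adjustment}
A backward pass recovers the rest of $\hat\theta$. Because claim~1 is a matrix inequality, every linearized relative pose error and the absolute trajectory error are then within a factor $1+\varepsilon$ of those of global BA in mean square. Iterating the two passes solves the BA equations themselves.

\begin{theorem}\label{thm:solver}
Suppose Assumptions~\ref{as:obs} and~\ref{as:lev} hold for frames $0,\ldots,K$, and let $N=\sum_kn_k$ and $H=H_K$. The whole estimate $Z_Ky$ can be computed in $O(Nr^2+Kr^3\log^3L)$ operations. Take $\varepsilon=1/2$, so that $r=O(\kappa d\log^2(2\kappa))$. After this computation, for any vector $b$ and any $0<\gamma\le1/2$, a vector $\theta$ with
\[
\|\theta-H^{-1}b\|_H\le\gamma\|H^{-1}b\|_H
\]
can be found deterministically in $O\bigl((Nr+Kr^2\log^2L)\log(1/\gamma)\bigr)$ operations.
\end{theorem}
\begin{proof}
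Let $u_k$ stack $x_{k-1}$, the factors before Step~2 of frame $k$, and $x_k$. Let $v_k$ stack $x_k$ and the factors after Step~4. The forward pass provides their joint mean $(\hat u_k,\hat v_k)$ and covariance. The later terms in the braces of~\eqref{eq:energy} depend on the past only through $v_k$, which is a subvector of $u_{k+1}$. The means given all frames, marked by a star, therefore satisfy
\[
u_K^*=\hat u_K,\qquad u_k^*=\hat u_k+\cov(u_k,v_k)\cov(v_k)^\dagger(v_k^*-\hat v_k).
\]
Each point is then recovered as $\bar p_i+F_is^*$, using the quantities stored at its last update. This computes $Z_Ky$ within the first bound.

No coefficient matrix in either pass depends on $y$. Once these matrices are stored, $y\mapsto Z_Ky$ is a sequence of matrix--vector products and additions of total cost $O(Nr+Kr^2\log^2L)$. Running the sequence in reverse with transposed matrices applies $Z_K^\top$ at the same order of cost. Multiplication by $H=J_K^\top J_K$ is no more expensive. Starting from $\theta=0$, iterate
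\[
\theta\leftarrow\theta+Z_KZ_K^\top(b-H\theta).
\]
By Theorem~\ref{thm:main}, the eigenvalues of $I-H^{1/2}Z_KZ_K^\top H^{1/2}$ lie in $[-1/2,0]$. Each iteration thus reduces the error in the $H$-norm by at least half.
\end{proof}

\subsection{Nonlinear camera model}
Now let the images follow the pinhole stereo model with Gaussian noise of standard deviation $\sigma$, and let $\theta^o$ be the true configuration. The front end supplies an initial value $\bar\theta$, for instance by triangulation and PnP tracking as in~\cite{source}. Each variable is linearized once, when it first appears, and the cohort filter estimates the correction. Let $J(\theta)$ be the Jacobian with respect to the usual local perturbations of poses and points.

\begin{corollary}\label{cor:nonlinear}
Fix the tracks and the number of frames, and choose $r$ as in~\eqref{eq:r}. The following holds for almost every $\theta^o$ in the interior of the set of configurations whose Jacobians satisfy Assumptions~\ref{as:obs} and~\ref{as:lev}. If the initial error is $O_p(\sigma)$ as $\sigma\to0$, then the error of the corrected estimate, divided by $\sigma$, converges in distribution to a centered Gaussian with covariance at most $(1+\varepsilon)(J(\theta^o)^\top J(\theta^o))^{-1}$.
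\end{corollary}
\begin{proof}
Let $\Delta=O_p(\sigma)$ be the local coordinates of $\theta^o$ at $\bar\theta$. The residual is $y=J(\bar\theta)\Delta+\sigma\nu+O_p(\sigma^2)$. The entries of $J$ are rational functions of the configuration. Fix the choice of coordinates in Step~4 by a semialgebraic rule. Then the matrix $Z(\theta)$ of Theorem~\ref{thm:main} is semialgebraic, and hence continuous outside a set of lower dimension~\cite{bcr}. At a point of continuity, $ZJ=I$ gives $Z(\bar\theta)y-\Delta=\sigma Z(\theta^o)\nu+o_p(\sigma)$. Changing to local coordinates at $\theta^o$ adds $O_p(\sigma^2)$. Theorem~\ref{thm:main} bounds $Z(\theta^o)Z(\theta^o)^\top$.
\end{proof}

\section{Lower bounds and comparisons}
This section has two aims: 1) to show that logarithmically many factors are needed; 2) to measure the loss when the coupling is dropped. Both effects already occur for a translating sensor with isotropic 3D measurements,
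\begin{equation}\label{eq:translation}
y_{ik}=\sqrt{w_{ik}}\,(p_i-x_k)+\nu_{ik},\qquad x_0=0,
\end{equation}
which is a special case of~\eqref{eq:model} with scalar weights $w_{ik}\ge0$.

\subsection{Effective rank of the coupling}
\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$ and $0<\gamma\le1/30$. Put $u=\lfloor\kappa/2\rfloor$, $m=\lfloor1/(30\gamma)\rfloor$, and $\ell=\lfloor\log(L/(um))\rfloor$, and suppose $\ell\ge1$. There is an instance of~\eqref{eq:translation}, satisfying Assumptions~\ref{as:obs} and~\ref{as:lev} with tracks of length at most $L$, that has the following property. Let $P$ be the CRB of the points tracked in the last frame. If $E$ is block diagonal with one block per point, $G$ is symmetric, and $P\preceq E+G\preceq(1+\gamma)P$, then
\[
\operatorname{rank}G\ge um\ell .
\]
\end{theorem}
\begin{proof}
The three spatial coordinates are independent. Passing to a principal submatrix, we may treat points and positions as scalars and $E$ as diagonal.

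First let $u=1$. After frame $0$, arrange epochs $l=\ell-1,\ldots,0$ in this order. Epoch $l$ consists of $m$ runs of $2^l$ frames. A group of $N_l$ points is born at the start of epoch $l$ and tracked to the end, except that the oldest group is born at frame $0$. Take $N_l>m$ to be a power of two. Choose mutually orthogonal vectors $\eta_1,\ldots,\eta_m\in\{\pm1\}^{N_l}$ that are orthogonal to the all-ones vector $\mathbf 1$, for example rows of a Hadamard matrix. In the $t$-th run of epoch $l$, group $l$ has the weights $(3\cdot\mathbf 1+\eta_t)/2$. All other weights within tracks equal one. The weights lie in $\{1,2\}$, so~\eqref{eq:lev} holds with $\kappa=2$. Every frame is linked to frame $0$ by the oldest group, so Assumption~\ref{as:obs} holds.

Let $w_k$ be the vector of weights at frame $k$, with zeros for unborn points, and let $D=\diag(\sum_kw_{ik})$. A track of group $l$ has at most $m2^{l+1}$ frames, so $D_{ii}\le4m2^l$ on this group. Eliminating the poses gives
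\[
P^{-1}=D-\sum_{k\ge1}\frac{w_kw_k^\top}{\mathbf 1^\top w_k}=D^{1/2}(I-UU^\top)D^{1/2},
\]
where $U$ has one column $2^{l/2}D^{-1/2}w_k/\sqrt{\mathbf 1^\top w_k}$ for each of the $m\ell$ runs.

Let $N_{\ell-1}\to\infty$ and $N_l/N_{l+1}\to\infty$. In epoch $l$ we have $\mathbf 1^\top w_k=(3/2+o(1))N_l$, and the part of each column outside group $l$ has norm $o(1)$. The $m$ weight vectors on group $l$ have a Gram matrix at least $(N_l/4)I$. It follows that
\begin{equation}\label{eq:gram}
U^\top U\succeq\Bigl(\frac1{24m}-o(1)\Bigr)I .
\end{equation}
Also, each row of $U$ has squared norm at most $2/N_{\ell-1}=o(1)$.

For general $u$, interleave $u$ independent copies that share frame $0$. Frame $k\ge1$ of copy $t$ is placed at time $u(k-1)+t$. Every track is continued to the last frame, with weight zero in the frames of the other copies. Tracks have length at most $um2^\ell\le L$. At least $a/u$ of the first $a$ frames of a track have nonzero weight, so~\eqref{eq:lev} holds with $2u\le\kappa$. The matrix $U$ becomes a direct sum with $M=um\ell$ columns and satisfies the same estimates.

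Multiply $P$, $E$, and $G$ on both sides by $D^{1/2}$, so that $P=(I-UU^\top)^{-1}$. Suppose $\operatorname{rank}G<M$, and let $\mathcal B=\{i:E_{ii}>1+\gamma\}$. If $|\mathcal B|\ge2M$, there is a nonzero $v$ supported on $\mathcal B$ with $Gv=0$ and $U^\top v=0$. It satisfies $v^\top(E+G)v>(1+\gamma)v^\top Pv$, which is impossible. Thus $|\mathcal B|<2M$.

Let $U'$ be $U$ with the rows in $\mathcal B$ set to zero. Since those rows are uniformly small and $\gamma\le1/(30m)$, inequality~\eqref{eq:gram} gives $U'^\top U'\succ\gamma I$ once the groups are large enough, independently of $E$ and $G$. The range of $U'$ has dimension $M$, so it contains a nonzero $v$ with $Gv=0$. Then
\[
v^\top(E+G)v\le(1+\gamma)\|v\|^2<\|v\|^2+\|U^\top v\|^2\le v^\top Pv,
\]
a contradiction.
\end{proof}

After division by $(1-\omega)^2$, the covariance~\eqref{eq:output} is such an approximation when $\varepsilon$ is small enough, and its correction has rank $O(r\log L)$. For fixed $\kappa\ge2$, $d$, and $\gamma$, the worst-case effective rank is therefore $\Theta(\log L)$. One dense factor of this rank occupies order $n\log L$ memory. The cohort filter avoids the logarithm because each point is attached only to the factors of its own cohort. Theorem~\ref{thm:lower} also shows that the linear dependence on $\kappa$ is necessary up to logarithms. Without a leverage bound, the rank can be of order $L$.

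\subsection{Price of decoupling}
Consider~\eqref{eq:translation} with unit weights, so that $\kappa=1$. For every integer $b$, let $m$ points be visible in those of the frames $b,\ldots,b+L-1$ that lie in $\{0,\ldots,K\}$. \emph{Decoupled odometry} makes every frame a keyframe. It estimates each step $x_{k+1}-x_k$ by least squares from those two frames alone, and adds up the steps.

\begin{proposition}\label{prop:chain}
Let $\hat x_K^{\rm DO}$ and $\hat x_K^{\rm BA}$ be the final positions given by decoupled odometry and by global BA. Then
\[
\liminf_{K\to\infty}\frac{\mathbb E\|\hat x_K^{\rm DO}-x_K\|^2}{\mathbb E\|\hat x_K^{\rm BA}-x_K\|^2}\ge\frac{L(L+1)}{6(L-1)}>\frac L6 .
\]
\end{proposition}
\begin{proof}
Let $f(0)=f(L)=0$ and $m\sum_{a=1}^{L-1}f(a)=1$. Estimate $x_{k+1}-x_k$ by the sum of $f(k-b+1)(y_{ik}-y_{i,k+1})$ over the points common to both frames. The sum of these steps is unbiased for $x_K$. In a complete track, the noise at age $a$ enters with coefficient $f(a)-f(a-1)$. The variance of each coordinate is thus
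\[
Km\sum_{a=1}^L\bigl(f(a)-f(a-1)\bigr)^2+O(1).
\]
Decoupled odometry uses $f(a)=1/(m(L-1))$ for $0<a<L$, and the coefficient of $K$ is $2/(m(L-1)^2)$. The choice $f(a)=6a(L-a)/(m(L^3-L))$ gives $12/(m(L^3-L))$. Global BA is at least as accurate as this second estimator.
\end{proof}

Optimality of each two-frame estimate therefore does not control the drift. On the same instance, the cohort filter is within $1+\varepsilon$ of BA with $r=O(\varepsilon^{-1}\log(2/\varepsilon))$, for every $L$. The proposition concerns the plain chain of two-frame estimates and does not cover the local epipolar refinement of~\cite{source}. It is compatible with the finding there that reusing old points in plain PnP can be harmful, since plain PnP ignores their correlations.

\section{Conclusion}
In this paper, we determined how much of the coupling between pose and point errors a stereo odometer needs to retain. Logarithmically many factors are necessary and sufficient to describe it, and each point needs only a bounded number of them. The resulting filter runs in time linear in the number of features and stays within $1+\varepsilon$ of the CRB over trajectories of any length. It also solves the linear systems of sequential BA at a cost independent of their condition number.

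The analysis assumes independent measurement noise and correct associations, and the nonlinear statement is a small-noise limit at a fixed horizon. The constants in~\eqref{eq:r} are large and were not optimized, and the filter has not been evaluated on data. The optimal dependence on the accuracy and the treatment of loop closures remain open.

\begin{thebibliography}{99}
\bibitem{triggs} B.~Triggs, P.~McLauchlan, R.~Hartley, and A.~Fitzgibbon, ``Bundle adjustment: A modern synthesis,'' in \emph{Vision Algorithms: Theory and Practice}, 2000.
\bibitem{source} G.~Zeng, Y.~Shen, Z.~Hong, Y.~Hong, V.~Ila, G.~Shi, and J.~Wu, ``Bias-eliminated PnP for stereo visual odometry: Provably consistent and large-scale localization,'' arXiv:2504.17410, 2025.
\bibitem{dissanayake} M.~W.~M.~G. Dissanayake, P.~Newman, S.~Clark, H.~F. Durrant-Whyte, and M.~Csorba, ``A solution to the simultaneous localization and map building (SLAM) problem,'' \emph{IEEE Trans. Robot. Autom.}, 2001.
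\bibitem{msckf} A.~I. Mourikis and S.~I. Roumeliotis, ``A multi-state constraint Kalman filter for vision-aided inertial navigation,'' in \emph{Proc. ICRA}, 2007.
\bibitem{isam2} M.~Kaess, H.~Johannsson, R.~Roberts, V.~Ila, J.~J. Leonard, and F.~Dellaert, ``iSAM2: Incremental smoothing and mapping using the Bayes tree,'' \emph{Int. J. Robot. Res.}, 2012.
\bibitem{strasdat} H.~Strasdat, J.~M.~M. Montiel, and A.~J. Davison, ``Visual SLAM: Why filter?'' \emph{Image Vis. Comput.}, 2012.
\bibitem{frese} U.~Frese, ``A discussion of simultaneous localization and mapping,'' \emph{Auton. Robots}, 2006.
\bibitem{treemap} U.~Frese, ``Treemap: An $O(\log n)$ algorithm for indoor simultaneous localization and mapping,'' \emph{Auton. Robots}, 2006.
\bibitem{seif} S.~Thrun, Y.~Liu, D.~Koller, A.~Y. Ng, Z.~Ghahramani, and H.~Durrant-Whyte, ``Simultaneous localization and mapping with sparse extended information filters,'' \emph{Int. J. Robot. Res.}, 2004.
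\bibitem{powerslam} E.~D. Nerurkar and S.~I. Roumeliotis, ``Power-SLAM: A linear-complexity, anytime algorithm for SLAM,'' \emph{Int. J. Robot. Res.}, 2011.
\bibitem{schmidt} P.~Geneva, J.~Maley, and G.~Huang, ``An efficient Schmidt-EKF for 3D visual-inertial SLAM,'' arXiv:1903.08636, 2019.
\bibitem{bonnabel} S.~Bonnabel, M.~Lambert, and F.~Bach, ``Low-rank plus diagonal approximations for Riccati-like matrix differential equations,'' arXiv:2407.03373, 2024.
\bibitem{lofi} P.~G. Chang, G.~Dur\'an-Mart\'in, A.~Shestopaloff, M.~Jones, and K.~Murphy, ``Low-rank extended Kalman filtering for online learning of neural networks from streaming data,'' in \emph{Proc. CoLLAs}, 2023.
\bibitem{cheng} X.~Cheng, D.~Sanz-Alonso, and N.~Waniorek, ``Time-uniform accuracy of ensemble Kalman filters with localization,'' arXiv:2609.23927, 2026.
\bibitem{multigrid} T.~Konolige and J.~Brown, ``Multigrid for bundle adjustment,'' arXiv:2007.01941, 2020.
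\bibitem{poba} S.~Weber, N.~Demmel, T.~C. Chan, and D.~Cremers, ``Power bundle adjustment for large-scale 3D reconstruction,'' arXiv:2204.12834, 2022.
\bibitem{st} D.~A. Spielman and S.-H. Teng, ``Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems,'' \emph{SIAM J. Matrix Anal. Appl.}, 2014.
\bibitem{kz} R.~Kyng and P.~Zhang, ``Hardness results for structured linear systems,'' in \emph{Proc. FOCS}, 2017.
\bibitem{fastslam} M.~Montemerlo, S.~Thrun, D.~Koller, and B.~Wegbreit, ``FastSLAM: A factored solution to the simultaneous localization and mapping problem,'' in \emph{Proc. AAAI}, 2002.
\bibitem{fd} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff, ``Frequent Directions: Simple and deterministic matrix sketching,'' \emph{SIAM J. Comput.}, 2016.
\bibitem{datar} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani, ``Maintaining stream statistics over sliding windows,'' \emph{SIAM J. Comput.}, 2002.
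\bibitem{wei} Z.~Wei, X.~Liu, F.~Li, S.~Shang, X.~Du, and J.-R. Wen, ``Matrix sketching over sliding windows,'' in \emph{Proc. SIGMOD}, 2016.
\bibitem{mo} A.~W. Marshall and I.~Olkin, ``Matrix versions of the Cauchy and Kantorovich inequalities,'' \emph{Aequationes Math.}, 1990.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
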